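# The Optimal Heterogeneity Error of Submodular Maximization in Federated Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated submodular maximization, a server maximizes a weighted sum of its clients' private monotone submodular functions over a matroid of rank $r$ on $n$ elements. Rafiey's Federated Continuous Greedy uses communication that depends only logarithmically on $n$. However, it has an additive error $r\gamma$ that does not shrink with more rounds, where $\gamma$ is the largest gap between a client's marginal value and the population's.

We replace the largest gap by $\Gamma(k)$, the average of the $k$ largest gaps, with $k$ growing in proportion to the communication. At fixed accuracy and fixed range of values, our algorithm uploads $\tilde O(k)$ bits in total, for any $k\ge r$, and obtains $(1-1/\mathrm e)(\mathrm{OPT}-r\Gamma(k))-\varepsilon\,\mathrm{OPT}$. For $k=r$ it needs a constant number of rounds and clients. We prove a matching lower bound for every profile $\Gamma$ and every protocol making subexponentially many (in $r$) value queries. The two bounds have the same leading constant and differ by a logarithmic factor in communication.

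## 1 Introduction

For a set function $f:2^E\to\mathbb R$, write $f(V\mid S)=f(S\cup V)-f(S)$. The function is *submodular* if each marginal value $f(e\mid S)$ is nonincreasing in $S$, and *monotone* if the marginal values are nonnegative. Sums of such functions model coverage, facility location and public projects. When the summands belong to different clients, the cost of optimizing the sum depends on how the clients disagree.

**Example 1.1 (Private Favourites).** There are $N\ge2$ equally weighted clients with additive utilities, and $r$ items are to be chosen. A common set of $r$ items is worth 1 per item to everyone. Each client also has $r$ favourites, worth 2 each to that client and 0 to the others. The optimum is $r$, but averaging the clients' preferred sets gives $2r/N$. The disagreement is large, although it concerns few items per client.

**Problem definition and setting.** Client $i\in[N]$ holds a monotone submodular function $f_i$ on $E$, with $|E|=n$ and $f_i(\emptyset)=0$. Given a probability vector $p$ and a matroid $(E,\mathcal I)$ of rank $r$, the server wants to approximate

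$$\mathrm{OPT}=\max_{S\in\mathcal I}F(S),\qquad F=\sum_i p_if_i .$$

We assume known bounds $m\ge\max_{i,e}f_i(\{e\})$ and $\rho\ge rm/\mathrm{OPT}$.

Rafiey (2024) introduced this problem and the algorithm FedCG, in which $K$ sampled clients each upload a base in each of $T$ rounds. Suppose local and global gradients differ by at most $\gamma$ in every coordinate. Theorem 3.5 of that paper then gives, with probability $1-\delta$, a fractional solution of value at least

$$(1-1/\mathrm e)\,\mathrm{OPT}-r\gamma-6r\gamma\sqrt{\frac{T}{K\delta}}-\frac{r^2m_F}{2T},\qquad m_F=\max_eF(\{e\}).\tag{1}$$

The paper asks for smaller additive errors and for a lower bound on the bit complexity. We address both questions.

**Constraints.** We work under the same three requirements.

1. *Privacy.* The server needs only sums of client messages, so secure aggregation applies. We make no differential privacy claim.
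2. *Communication and bit complexity.* A client uploads $O(r\log n)$ bits per round. The total upload is independent of $N$ and may be far smaller than $n$.
3. *Convergence and utility.* The factor $1-1/\mathrm e$ is kept, and clients make polynomially many value queries.

**Our contributions.** In this summary, $\varepsilon$ and $\rho$ are constants.

- For every integer $L\ge1$, we obtain $(1-1/\mathrm e)(\mathrm{OPT}-r\Gamma(rL))-\varepsilon\,\mathrm{OPT}$ in $O(L\log 2L)$ rounds with $O(1)$ clients per round. The term $\Gamma(rL)$ is at most $\gamma$ and tends to zero as $L$ grows. In Example 1.1 the heterogeneity error is at most $2\,\mathrm{OPT}/L$, while FedCG stays at ratio $2/N$ (Section 3).
- For $L=1$ we use $O(1)$ rounds and $O(r\log n)$ bits in total. When $r\gamma=\Theta(\mathrm{OPT})$, making the last two terms of (1) small takes $\Omega(r)$ rounds of $\Omega(r)$ clients each (Section 3).
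- The guarantee is optimal for every heterogeneity profile, up to a factor $O(\log n)$ in communication. In particular, under the bound $\gamma$ alone, beating $(1-1/\mathrm e)(\mathrm{OPT}-r\gamma)$ with subexponentially many queries takes $\Omega(n)$ bits (Section 4).

### 1.1 Related Work

**Federated submodular maximization.** Rafiey (2024) is the closest work. The coefficient of $r\gamma$ in (1) can be lowered to about $1-1/\mathrm e$ by keeping the geometric weights in its proof. Example 1.1 shows that no analysis of FedCG makes the term vanish. Tran, Truong and Le (2026) extend the method to Byzantine clients, and their guarantee contains an error $2r\gamma$.

The heterogeneity term can be removed by combining stochastic continuous greedy (Mokhtari et al., 2018) with unbiased quantization (Alistarh et al., 2017). This costs communication at least linear in $n$. Our results concern the budgets below $n$.

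**Sources of the techniques.** Pooling local top lists is classical in rank aggregation (Fagin et al., 2003). Barbosa et al. (2016) pool local solutions in distributed submodular maximization, and Mirzasoleiman et al. (2017) keep several disjoint solutions to withstand deletions. Our inner loop is standard entropic mirror ascent (Koolen et al., 2010; Hassani et al., 2017). The new algorithmic ingredient is Lemma 3.2.

The lower bound combines a hidden-set function in the style of Nemhauser and Wolsey (1978) and Mirrokni et al. (2008) with the information argument of Bar-Yossef et al. (2004).

## 2 Preliminaries

For a vector $w$, let $w(V)=\sum_{e\in V}w(e)$. Let $a_+=\max\{a,0\}$. For a set $U$, the random subset $U_\lambda$ keeps each element independently with probability $\lambda$.

**Multilinear extension.** For $\mathbf x\in[0,1]^E$, $\widehat f(\mathbf x)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $\mathbf x(e)$.

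We also use its Poisson version (see Dughmi et al., 2011). For $\mathbf x\ge\mathbf 0$, let $R_{\mathbf x}$ contain each $e$ independently with probability $1-\exp(-\mathbf x(e))$, and put $\widetilde f(\mathbf x)=\mathbb E f(R_{\mathbf x})$. Then

$$\partial_e\widetilde f(\mathbf x)=\mathbb E f(e\mid R_{\mathbf x}).$$

For monotone submodular $f$, this gradient is nonnegative and nonincreasing in $\mathbf x$, and $\widetilde f\le\widehat f$ on $[0,1]^E$. For such $f$, all $R\subseteq R'$ and all $V$,

$$\sum_{e\in V}f(e\mid R')\ \ge\ f(V\cup R')-f(R')\ \ge\ f(V\mid R)-\big(f(R')-f(R)\big).\tag{2}$$

**Matroids and matroid polytopes.** The polytope $\mathcal P=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\}$ is down-closed. Let $\mathcal P_H$ consist of its points supported on $H$. Swap rounding turns $\mathbf x\in\mathcal P$ into a random $S\in\mathcal I$ with $\mathbb EF(S)\ge\widehat F(\mathbf x)$, without access to $F$ (Chekuri et al., 2010).

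**Entropic projection.** Let

$$\mathrm{KL}(\mathbf z\|\mathbf y)=\sum_e\Big(\mathbf z(e)\ln\frac{\mathbf z(e)}{\mathbf y(e)}-\mathbf z(e)+\mathbf y(e)\Big).$$

Suppose $\mathbf y>\mathbf 0$, and $\mathbf y^*$ minimizes $\mathrm{KL}(\cdot\|\mathbf y)$ over a compact convex set of nonnegative vectors that contains a positive vector. Then $\mathbf y^*>\mathbf 0$, and $\mathrm{KL}(\mathbf z\|\mathbf y^*)\le\mathrm{KL}(\mathbf z\|\mathbf y)$ for every $\mathbf z$ in the set (Cesa-Bianchi and Lugosi, 2006, Chapter 11). Over $\mathcal P_H$, this projection is a convex program that does not involve $F$. We treat the server's arithmetic as exact.

## 3 Federated Continuous Greedy with Shortlists

**Definition 3.1 (Heterogeneity profile).** For an integer $k\ge1$, let

$$\Gamma_i(k)=\frac1k\,\max_{\mathbf x\in\mathcal P}\ \max_{|U|\le k}\ \big\langle\mathbf 1_U,\nabla\widehat f_i(\mathbf x)-\nabla\widehat F(\mathbf x)\big\rangle,\qquad \Gamma(k)=\sum_ip_i\Gamma_i(k).$$

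The profile counts only overvaluations and is averaged over clients. The overvalued elements may change with $\mathbf x$, and nobody needs to know which they are. The function $\Gamma(k)$ is nonincreasing, $k\Gamma(k)$ is nondecreasing, and $\Gamma(k)\le nm/k$.

If $\|\nabla\widehat f_i-\nabla\widehat F\|_\infty\le\gamma$ on $\mathcal P$ for all $i$, then $\Gamma(1)\le\gamma$. Rafiey imposes this bound along the iterates of FedCG. To compare different algorithms we take it over $\mathcal P$, as Tran et al. do.

**Bit complexity and accuracy trade-off.** A client's best independent set may consist entirely of elements that it overvalues. If it names $L$ *disjoint* good sets, their average overvaluation is at most $r\Gamma_i(rL)$. Moreover, an optimal element that the client omits has a substitute in each of the $L$ sets. The server can therefore restrict attention to the named elements and ask other clients to value them.

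**Algorithm description.** Let $L\ge1$ and $1/\varepsilon\ge4$ be integers, and set

$$\eta=\varepsilon^2,\quad T=\frac{1-\varepsilon}{\varepsilon^2},\quad K=\Big\lceil\frac{\rho}{\varepsilon^2}\Big\rceil,\quad \tau=\Big\lceil\frac{\rho\ln(\mathrm eKL)}{\varepsilon^2}\Big\rceil,\quad \theta=\frac\varepsilon L,\quad \xi=\frac{\varepsilon m}{\rho}.$$

Given the current point $\mathbf x$, client $i$ uses the potential

$$\phi_i(U)=\mathbb Ef_i(U_\theta\mid R_{\mathbf x}),$$

where the two random sets are independent.

Consider disjoint, possibly empty, independent sets $B_1,\dots,B_L$ with union $U$. A *move* takes $a\notin U$ and replaces one $B_l$ by an independent set $B_l+a$ or $B_l+a-b$, where $b\in B_l$. The family is *stable* if no move increases $\phi_i(U)$ by more than $\theta\xi$. A client finds a stable family by local search (Appendix A.3).

> **Algorithm 1: Shortlisted Continuous Greedy (FedSCG)**
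>
> Set $\mathbf x^{(0)}=\mathbf 0$. For $t=0,\dots,T-1$, with $\mathbf x=\mathbf x^{(t)}$:
>
> 1. **Nominate.** Draw a multiset $A$ of $K$ clients independently from $p$. Each uploads a stable family, one set per round. The *shortlist* $H$ is the union of all these sets.
> 2. **Audit.** Set $\mathbf y^{(1)}=\mathbf 1_H/(KL)$. For $j=1,\dots,\tau$:
>    - Split $H$ into at most $KL$ blocks of size at most $r$. Give each block to a fresh client $i\sim p$, at most $K$ blocks per round.
>    - The client samples $R$ distributed as $R_{\mathbf x+\eta\mathbf y^{(j)}}$. For each $e$ in its block, it uploads a random bit $\mathbf g^{(j)}(e)$ with mean $f_i(e\mid R)/m$.
>    - Let $\mathbf y^{(j+1)}$ be the entropic projection onto $\mathcal P_H$ of the vector $\big(\mathbf y^{(j)}(e)\exp(\varepsilon\mathbf g^{(j)}(e))\big)_{e\in H}$.
> 3. **Update.** Set $\mathbf x^{(t+1)}=\mathbf x+\eta\mathbf y^{(j)}$ for a uniformly random $j\in[\tau]$.
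>
> Return the swap rounding $S$ of $\mathbf x^{(T)}$.

The vector $\mathbf y^{(1)}$ lies in $\mathcal P_H$ because it is dominated by the average of the nominated sets. Hence $\mathbf x^{(t)}\in t\eta\mathcal P\subseteq(1-\varepsilon)\mathcal P$.

The first lemma finds a good direction inside the shortlist. This direction remains good at every later point until the objective has gained substantially, which lets us use a step size independent of $r$.

**Lemma 3.2 (Shortlist).** *Fix $\mathbf x\in(1-\varepsilon)\mathcal P$ and perform the nomination step. Its outcome determines a vector $\mathbf z\in\mathcal P_H$ and a number $Y$, with $\mathbb EY\le r\Gamma(rL)+3\varepsilon\,\mathrm{OPT}$, such that for all $\mathbf x'\ge\mathbf x$,*

$$\langle\mathbf z,\nabla\widetilde F(\mathbf x')\rangle\ \ge\ \mathrm{OPT}-\widetilde F(\mathbf x)-Y-\frac2\varepsilon\big(\widetilde F(\mathbf x')-\widetilde F(\mathbf x)\big).$$

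The second lemma shows that the audit competes with every such direction.

**Lemma 3.3 (Audit).** *Fix $\mathbf x$, the shortlist $H$ and $\mathbf z\in\mathcal P_H$. The next iterate $\mathbf x^+$ satisfies*

$$\mathbb E\langle\mathbf z,\nabla\widetilde F(\mathbf x^+)\rangle\ \le\ \frac{1+\varepsilon}{\eta}\,\mathbb E\big[\widetilde F(\mathbf x^+)-\widetilde F(\mathbf x)\big]+\varepsilon\,\mathrm{OPT}.$$

Together they give our main result, proved in Appendix A.

**Theorem 3.4.** *For every matroid and every $L\ge1$, Algorithm 1 returns $S\in\mathcal I$ with*

$$\mathbb EF(S)\ \ge\ (1-1/\mathrm e)\big(\mathrm{OPT}-r\,\Gamma(rL)\big)-7\varepsilon\,\mathrm{OPT}.$$

*It uses at most $TL(\tau+1)$ rounds, with at most $K$ clients per round and $O(r\log n)$ bits per message. The total upload is at most $TKLr(\lceil\log_2(n+1)\rceil+\tau)$ bits, which is $O(rL\log(2nL))$ for fixed $\varepsilon$ and $\rho$. The clients make $\mathrm{poly}(n,L,\rho,1/\varepsilon)$ value queries.*

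**Remark 3.5 (High probability).** Since $0\le F(S)\le\mathrm{OPT}$, a run has value at least $\mathbb EF(S)-\varepsilon\,\mathrm{OPT}$ with probability at least $\varepsilon$. Make $\lceil\ln(2/\delta)/\varepsilon\rceil$ runs. By Chernoff's bound, each output can be valued within $\varepsilon\,\mathrm{OPT}$ from $O(\rho\varepsilon^{-2}\log\frac1{\varepsilon\delta})$ bits of mean $f_i(S)/(rm)$, sent by fresh clients. With probability $1-\delta$, the output with the best estimate satisfies the bound with $10\varepsilon$ in place of $7\varepsilon$.

**Remark 3.6 (Aggregation).** The shortlist is the support of the sum of the nominated indicator vectors. If every audited coordinate must also combine several clients, each block can be sent to several clients and their bits averaged, at proportional cost. The proof uses only unbiasedness and $\mathbf g^{(j)}\in[0,1]^H$.

## 4 Lower Bound on the Bit Complexity

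A protocol may use shared randomness, unlimited broadcasts and unlimited computation. Clients access their own functions by value queries. The shared randomness and the bits uploaded so far determine who sends the next bit and, at the end, the output. The budgets on bits and queries are enforced on every input.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $N$ such that the following holds. Let $r\ge1/c$, $r/c\le s\le n$ and $\gamma\ge0$. Consider a protocol for $N$ equally weighted clients and the constraint $|S|\le r$ that uploads at most $cs$ bits and makes at most $\mathrm e^{cr}$ value queries. There is an instance in which*

- *$\mathrm{OPT}=1$ and all singleton values are at most $2/r$;*
- *at every point, each $\nabla\widehat f_i-\nabla\widehat F$ has entries in $[-\gamma,\gamma]$ and is supported on a fixed set of $s$ elements;*
- *the output satisfies $\mathbb EF(S)\le(1-1/\mathrm e)(1-r\gamma)_++\varepsilon$.*

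The proof is in Appendix B. Some bound on queries is necessary, because for $\gamma=0$ one client could solve the problem by exhaustive search.

Call $\Gamma^*\ge0$ *admissible* if $\Gamma^*(k)$ is nonincreasing and $k\Gamma^*(k)$ is nondecreasing. The profile of every instance is admissible. Fix $\varepsilon\in(0,1)$ and $\rho\ge2$, and consider the instances with $\mathrm{OPT}=1$, singleton values at most $\rho/r$ and $\Gamma\le\Gamma^*$. Let $\mathrm{Val}(C)$ be the best worst-case expected value on these instances of a protocol with $C$ bits and $\mathrm e^{cr}$ queries.

**Corollary 4.2 (Optimality for every profile).** *There is $a=a(\varepsilon,\rho)>0$ such that, whenever $r\ge a^{-1}\log n$ and $a^{-1}r\log n\le C\le an$, every admissible $\Gamma^*$ satisfies*

$$\Big(1-\frac1{\mathrm e}\Big)\Big(1-r\,\Gamma^*\big(\lceil aC/\log n\rceil\big)\Big)_+-\varepsilon\ \le\ \mathrm{Val}(C)\ \le\ \Big(1-\frac1{\mathrm e}\Big)\Big(1-r\,\Gamma^*\big(\lceil C/a\rceil\big)\Big)_++\varepsilon .$$

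*Proof.* For the first inequality, apply Theorem 3.4 with accuracy $1/\lceil7/\varepsilon\rceil$ and $L=\lceil aC/(r\log n)\rceil$. Both budgets are met when $a$ is small enough.

For the second, take $a\le c$ and apply Theorem 4.1 with $s=\lceil C/a\rceil$ and $\gamma=\Gamma^*(s)$. The hard instance has $\Gamma(k)\le\gamma\min\{1,s/k\}\le\Gamma^*(k)$, by admissibility. ∎

## 5 Examples of Profiles

In this section $\varepsilon$ and $\rho$ are fixed.

**Bounded coordinates.** Under the assumption behind (1), $O(r\log n)$ bits give $(1-1/\mathrm e)(\mathrm{OPT}-r\gamma)_+$ up to $\varepsilon\,\mathrm{OPT}$. By Theorem 4.1, the worst-case guarantee does not improve further until the budget reaches $\Omega(n)$.

**Bounded $\ell_q$ dissimilarity.** Suppose $\|\nabla\widehat f_i-\nabla\widehat F\|_q\le\zeta$ on $\mathcal P$, with $1\le q<\infty$. Hölder's inequality gives $\Gamma(k)\le\zeta k^{-1/q}$. Thus $\tilde O\big(r+(r\zeta/(\varepsilon\,\mathrm{OPT}))^q\big)$ bits give the ratio $1-1/\mathrm e-O(\varepsilon)$ with no additive error, even if the gradients themselves are dense. For this profile, the hard instance of Corollary 4.2 also satisfies the $\ell_q$ bound.

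**Facility Location and Maximum Coverage.** Let $f_i=g+h_i$, where $g$ is any common monotone submodular function. Let $h_i$ be a facility location or coverage function that depends on $d_i$ elements. The clients need not know this decomposition. Then $\nabla\widehat f_i-\nabla\widehat F\le\nabla\widehat h_i$, so $\Gamma(k)\le dm/k$ with $d=\sum_ip_id_i$. Taking $L=\lceil d\rho/(\varepsilon r)\rceil+1$ gives the ratio $1-1/\mathrm e-8\varepsilon$ over any matroid, with $O((r+d)\log n)$ bits.

## 6 Conclusions and Future Work

At fixed $\varepsilon$ and $\rho$, the optimal heterogeneity error with $C$ bits is $(1-1/\mathrm e)\,r\,\Gamma(\tilde\Theta(C))$ throughout the range of Corollary 4.2. We have not determined the best dependence on $\varepsilon$ and $\rho$. In particular, our number of rounds grows like $\varepsilon^{-4}$, against $\varepsilon^{-1}$ in (1). Closing the factor $\log n$ and making the shortlist differentially private are also open.

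## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- R. Barbosa, A. Ene, H. Nguyen, J. Ward. A new framework for distributed submodular maximization. FOCS, 2016.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
- S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. STOC, 2011.
- R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. JCSS, 2003.
- H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.
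- W. Koolen, M. Warmuth, J. Kivinen. Hedging structured concepts. COLT, 2010.
- V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.
- B. Mirzasoleiman, A. Karbasi, A. Krause. Deletion-robust submodular maximization. ICML, 2017.
- A. Mokhtari, H. Hassani, A. Karbasi. Conditional gradient method for stochastic submodular maximization: Closing the gap. AISTATS, 2018.
- G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Mathematics of Operations Research, 1978.
- A. Rafiey. Decomposable submodular maximization in federated setting. ICML, 2024. arXiv:2402.00138.
- D. A. Tran, D. Truong, D. Le. DeFSM: Robust and efficient decentralization of federated submodular maximization. arXiv:2611.11866, 2026.

## Appendix A: Proof of Convergence for FedSCG

**Quick overview.** We keep the optimal elements that reach the shortlist and replace the others by nominated elements. This loses an amount equal to the nominators' potential, which we recover by mixing in the nominated sets themselves. The audit then converts the resulting direction into progress.

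### A.1 The Shortlist: Proof of Lemma 3.2

Let $O$ be an optimal set with a fixed order, and let $O_{<e}$ be the elements preceding $e$. For $e\in O$, define

$$\mu_i(e)=\mathbb Ef_i(e\mid R_{\mathbf x}\cup O_{<e})\in[0,m],\qquad \mu(e)=\sum_ip_i\mu_i(e).$$

These numbers do not depend on the sample $A$. Telescoping gives $\mu(O)=\mathbb EF(O\mid R_{\mathbf x})$, so

$$\mathrm{OPT}-\widetilde F(\mathbf x)\le\mu(O)\le\mathrm{OPT}.\tag{3}$$

By submodularity, $\mathbb Ef_i(O'\mid R_{\mathbf x})\ge\mu_i(O')$ for every $O'\subseteq O$. The same holds for $F$ and $\mu$.

Fix the outcome of the nomination step, and put $O_1=O\cap H$ and $O_2=O\setminus H$. In Steps 1–3, fix a nominator $i$ with stable family $B_1,\dots,B_L$ and union $U=U^i$. Abbreviate $\phi_i=\phi_i(U)$ and $\Gamma_i=\Gamma_i(rL)$, and define

$$w(e)=\mathbb Ef_i\big(e\mid R_{\mathbf x}\cup(U-e)_\theta\big),\qquad w^F(e)=\mathbb EF\big(e\mid R_{\mathbf x}\cup(U-e)_\theta\big).$$

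**Step 1: Substitutes for $O_2$.** Adding $a\notin U$ raises the potential by $\theta w(a)$. By submodularity, exchanging $b\in U$ for $a$ raises it by at least $\theta(w(a)-w(b))$. Stability therefore has the following consequence. If $a\notin U$ and $w(a)>\xi$, then each $B_l+a$ contains a circuit, and every $b\ne a$ in that circuit has $w(b)\ge w(a)-\xi$.

Fix $l$. Start from $I=O$ and process the elements $a\in O_2$ in turn.

- If $w(a)\le\xi$, delete $a$ from $I$.
- Otherwise, $a$ is spanned by the rest of its circuit in $B_l+a$, but not by $I-a$. So some $b\neq a$ in that circuit lies outside the span of $I-a$. Replace $a$ by $b$.

The set $I$ stays independent. It ends as a disjoint union $O_1\cup B_l'$, with $B'_l\subseteq B_l$ and $w(B_l')\ge w(O_2)-r\xi$.

Let $V^i=\bigcup_lB_l'$. Averaging over $l$ shows that $\mathbf 1_{O_1}+\mathbf 1_{V^i}/L\in\mathcal P_H$. Apply (2) to $f_i$ with $R=R_{\mathbf x}$ and $R'=R_{\mathbf x}\cup U_\theta$. This gives $w(O_2)\ge\mu_i(O_2)-\phi_i$, and hence

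$$\frac1Lw(V^i)\ \ge\ \mu_i(O_2)-\phi_i-r\xi.\tag{4}$$

**Step 2: From $f_i$ to $F$.** For $\lambda\in[0,\theta]$, the set $R_{\mathbf x}\cup U_\lambda$ has independent elements, with marginal vector $\mathbf q_\lambda\le\mathbf x+\varepsilon\mathbf 1_U/L$. Since $\mathbf x\in(1-\varepsilon)\mathcal P$ and $\mathbf 1_U/L\in\mathcal P$, we have $\mathbf q_\lambda\in\mathcal P$. For any set function $f$,

$$\mathbb Ef\big(e\mid R_{\mathbf x}\cup(U-e)_\lambda\big)=\exp(-\mathbf x(e))\,\partial_e\widehat f(\mathbf q_\lambda).$$

The sum of these quantities over $e\in U$ equals $\frac{d}{d\lambda}\mathbb Ef(U_\lambda\mid R_{\mathbf x})$.

Take $f=f_i-F$. As $|U|\le rL$, the positive parts of these quantities sum over $U$ to at most $rL\Gamma_i$. Evaluating at $\lambda=\theta$, and separately integrating over $[0,\theta]$, we get

$$w^F(V^i)\ge w(V^i)-rL\Gamma_i,\qquad \mathbb EF(U_\theta\mid R_{\mathbf x})\ge\phi_i-\varepsilon r\Gamma_i.\tag{5}$$

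**Step 3: Gradients at a later point.** Let $\mathbf x'\ge\mathbf x$, and write $G=\widetilde F(\mathbf x')-\widetilde F(\mathbf x)\ge0$ and $\nabla=\nabla\widetilde F(\mathbf x')$. Couple the random sets so that $R_{\mathbf x}\subseteq R_{\mathbf x'}$. For $V\subseteq U$, apply (2) to $F$ and the random set $V_\theta$, and take expectations:

$$\theta\langle\mathbf 1_V,\nabla\rangle\ \ge\ \mathbb EF(V_\theta\mid R_{\mathbf x})-G\ \ge\ \theta w^F(V)-G.\tag{6}$$

The second inequality follows by adding the elements of $V$ one at a time and using submodularity. Divide (6) by $\theta L=\varepsilon$ and use (4) and (5), first with $V=V^i$ and then with $V=U^i$:

$$\frac1L\langle\mathbf 1_{V^i},\nabla\rangle\ge\mu_i(O_2)-\phi_i-r\xi-r\Gamma_i-\frac G\varepsilon,\qquad \frac1L\langle\mathbf 1_{U^i},\nabla\rangle\ge\frac{\phi_i}{\varepsilon}-r\Gamma_i-\frac G\varepsilon.\tag{7}$$

Inequality (2) also gives $\langle\mathbf 1_{O_1},\nabla\rangle\ge\mu(O_1)-G$.

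**Step 4: Averaging.** Define

$$\mathbf z=\frac1{(1+\varepsilon)K}\sum_{i\in A}\Big(\mathbf 1_{O_1}+\frac1L\mathbf 1_{V^i}+\frac\varepsilon L\mathbf 1_{U^i}\Big).$$

This is a convex combination of points of $\mathcal P_H$, and it does not depend on $\mathbf x'$. Let $\bar\mu$ and $\bar\Gamma$ be the averages of $\mu_i$ and $\Gamma_i$ over $A$, and let $D=\sum_{e\in O}|\bar\mu(e)-\mu(e)|$. Then $\mu(O_1)+\bar\mu(O_2)\ge\mu(O)-D$. The terms $\phi_i$ in (7) cancel, leaving

$$(1+\varepsilon)\langle\mathbf z,\nabla\rangle\ \ge\ \mu(O)-D-r\xi-(1+\varepsilon)r\bar\Gamma-(2+1/\varepsilon)G.$$

Divide by $1+\varepsilon$, and use (3) and $r\xi\le\varepsilon\,\mathrm{OPT}$. This gives the inequality of the lemma with $Y=r\bar\Gamma+D+2\varepsilon\,\mathrm{OPT}$.

Finally, $\mathbb E\bar\Gamma=\Gamma(rL)$, and $\bar\mu(e)$ has mean $\mu(e)$ and variance at most $m\mu(e)/K$. By Cauchy–Schwarz,

$$\mathbb ED\le\sum_{e\in O}\sqrt{m\mu(e)/K}\le\sqrt{rm\,\mathrm{OPT}/K}\le\varepsilon\,\mathrm{OPT}.\qquad∎$$

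### A.2 The Audit: Proof of Lemma 3.3

The claim is trivial if $H$ is empty. Otherwise, $|H|\le KLr$ gives $\mathrm{KL}(\mathbf z\|\mathbf y^{(1)})\le r\ln(\mathrm eKL)$. For $u\in[0,1]$ we have $\exp(\varepsilon u)-1\le\varepsilon(1+\varepsilon)u$. The projection inequality therefore yields

$$\mathrm{KL}(\mathbf z\|\mathbf y^{(j+1)})\le\mathrm{KL}(\mathbf z\|\mathbf y^{(j)})-\varepsilon\langle\mathbf z,\mathbf g^{(j)}\rangle+\varepsilon(1+\varepsilon)\langle\mathbf y^{(j)},\mathbf g^{(j)}\rangle .$$

Summing over $j$ and multiplying by $m/(\varepsilon\tau)$ gives

$$\frac1\tau\sum_j\langle\mathbf z,m\mathbf g^{(j)}\rangle\le\frac{1+\varepsilon}\tau\sum_j\langle\mathbf y^{(j)},m\mathbf g^{(j)}\rangle+\frac{rm\ln(\mathrm eKL)}{\varepsilon\tau}.$$

The last term is at most $\varepsilon\,\mathrm{OPT}$. Given the past, $m\mathbf g^{(j)}$ has mean $\nabla\widetilde F(\mathbf x+\eta\mathbf y^{(j)})$ on $H$. Since the gradient is nonincreasing,

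$$\eta\,\big\langle\mathbf y^{(j)},\nabla\widetilde F(\mathbf x+\eta\mathbf y^{(j)})\big\rangle\le\widetilde F(\mathbf x+\eta\mathbf y^{(j)})-\widetilde F(\mathbf x).$$

Taking expectations proves the lemma. ∎

### A.3 Putting Everything Together: Proof of Theorem 3.4

First suppose that all nominated families are stable. Put

$$\Lambda=\mathrm{OPT}-r\Gamma(rL)-4\varepsilon\,\mathrm{OPT},\qquad v_t=\mathbb E\widetilde F(\mathbf x^{(t)}).$$

If $\Lambda<0$, the claimed lower bound is negative, so assume $\Lambda\ge0$. Apply Lemma 3.2 with $\mathbf x'=\mathbf x^{(t+1)}$, and apply Lemma 3.3 conditionally on the nominations. Since $2/\varepsilon=2\varepsilon/\eta$, we obtain

$$\Lambda-v_t\le\frac{1+3\varepsilon}{\eta}\,(v_{t+1}-v_t).$$

Using $v_0=0$ and $T\eta=1-\varepsilon$, induction gives

$$v_T\ge\Big(1-\exp\Big(-\frac{1-\varepsilon}{1+3\varepsilon}\Big)\Big)\Lambda\ge(1-1/\mathrm e)(1-4\varepsilon)\Lambda\ge(1-1/\mathrm e)\big(\mathrm{OPT}-r\Gamma(rL)\big)-6\varepsilon\,\mathrm{OPT}.$$

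The middle step uses $1-\exp(-u)\ge(1-1/\mathrm e)u$ on $[0,1]$. Rounding gives $\mathbb EF(S)\ge\mathbb E\widehat F(\mathbf x^{(T)})\ge v_T$.

**Local search with value queries.** A nominator starts from $L$ empty sets. It estimates the gain of every move within $\theta\xi/4$ by sampling, and makes a move whose estimate is at least $3\theta\xi/4$. It stops when there is none.

If the estimates are accurate, the final family is stable and each move gains at least $\theta\xi/2$. The potential is at most $\theta rLm$, so there are at most $2rL\rho/\varepsilon$ moves. We enforce this cap in all cases.

By Hoeffding's inequality, polynomially many samples make all estimates in the whole run accurate with probability at least $1-\varepsilon$. On that event, the run agrees with an ideal run in which each inaccurate estimate is replaced by its true value. The analysis above applies to the ideal run, so estimation costs at most a further $\varepsilon\,\mathrm{OPT}$.

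**Communication.** Each of the $T$ iterations has $L$ nomination rounds, with messages of $r\lceil\log_2(n+1)\rceil$ bits. It also has at most $L\tau$ audit rounds, with messages of at most $r$ bits. Every round has at most $K$ messages. ∎

## Appendix B: Proof of the Lower Bound

**Quick overview.** We hide two nested sets $O\subseteq W$. Finding elements of $W$ requires communication. Finding $O$ requires exponentially many queries even when $W$ is known.

Let $N=\lceil6/\varepsilon\rceil$, $\kappa=1/N$ and $M=8/\kappa^2$. Choose $c\in(0,\kappa/2]$ so small that

$$8Mc+4MN\sqrt c\le\kappa,\qquad 2\exp(-\kappa/(2c))\le\kappa .$$

Our functions ignore all but $s$ fixed elements, so we may assume $|E|=s$. We will bound the average value over a distribution of instances, so we may also fix the protocol's random coins.

### B.1 The Instances

Put $\pi=2Mr/s\le1/2$. Independently for each element $e$, draw a fair bit $\beta_e$ and an independent type $Z_e$. The type is $*$ with probability $\pi$, and is otherwise uniform in $[N]$. Define

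$$W=\{e:Z_e=*\},\qquad X_i=W\cup\{e:Z_e=i,\ \beta_e=1\}.$$

By Chernoff's bound, the event $\mathcal E=\{|W|\ge Mr\}$ has probability at least $1/2$. Instances are drawn conditionally on $\mathcal E$, with $O$ a uniformly random $r$-subset of $W$.

Let $\psi(u)=\mathrm e^{-u}$ on $[0,\kappa]$, continued on $[\kappa,1]$ by its tangent $\mathrm e^{-\kappa}(1+\kappa-u)$. Define

$$g_O(S)=\min\Big\{1,\frac{1-\psi(|S\cap O|/r)\,\mathrm e^{-|S\setminus O|/r}}{1-\kappa}\Big\},\qquad g_0(S)=\min\Big\{1,\frac{1-\mathrm e^{-|S|/r}}{1-\kappa}\Big\}.$$

The function $\psi$ is positive, decreasing, convex and 1-Lipschitz. Hence the numerator in $g_O$ has nonincreasing marginal values in $[0,1/r]$. Truncation preserves monotonicity and submodularity, so $g_O$ is monotone submodular, with singleton values at most $2/r$.

Since $\psi(1)\le\kappa$, we have $g_O(O)=1$. Since $\psi(u)\le\mathrm e^{-u}$, we have $g_0\le g_O\le1$. It follows that

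$$g_O(S)=g_0(S)\quad\text{whenever } |S\cap O|\le\kappa r\ \text{ or }\ |S|\ge r/\kappa.\tag{8}$$

With $h=\min\{1,r\gamma\}$, set

$$f_i(S)=(1-h)\,g_O(S)+\frac hr\,|S\cap X_i| .$$

Then $\mathrm{OPT}=F(O)=1$, and singleton values are at most $2/r$. Each $f_i-F$ is additive with coefficients in $[-\gamma,\gamma]$. This verifies the first two properties in Theorem 4.1.

The *ideal run* executes the protocol with $g_0$ in place of $g_O$. It is a deterministic communication protocol on the inputs $X_1,\dots,X_N$, and it is defined whether or not $\mathcal E$ holds. Let $\Pi$ be its transcript, of at most $C=cs$ bits, and let $S_0$ be its output.

### B.2 Few Common Elements Are Found

**Lemma B.1.** *Without conditioning on $\mathcal E$, we have $\mathbb E|S_0\cap W|\le\kappa r$.*

*Proof.* Fix $e$. Consider the law of $(Z_{-e},\Pi)$ when the membership of $e$ in the sets $X_i$ is prescribed and all other elements are drawn as above. Call this law $P^e_0$ if $e$ is in no set, $P^e_i$ if $e$ is only in $X_i$, and $P^e_*$ if $e$ is in all sets. Let $d_{e,i}=\mathrm{TV}(P_0^e,P_i^e)$ be the total variation distance.

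Given $Z_{-e}$ and the prescribed membership, the clients' inputs are independent. The inputs that produce a given transcript form a product set. So the conditional probability of a transcript is a product of one factor per client, and on the support of $P_0^e$,

$$\frac{P^e_*}{P^e_0}=\prod_{i=1}^N\frac{P^e_i}{P^e_0}.$$

For any laws $P,Q$ we have $\mathrm{TV}(P,Q)=\mathbb E_P(1-Q/P)_+$. For numbers $\lambda_i\ge0$ we have $(1-\prod_i\lambda_i)_+\le\sum_i(1-\lambda_i)_+$. Therefore

$$\mathrm{TV}(P_0^e,P_*^e)\le\sum_id_{e,i}.\tag{9}$$

Given $Z_e=i$, the fair bit $\beta_e$ selects between $P_0^e$ and $P_i^e$. Pinsker's inequality gives $I(\beta_e;Z_{-e},\Pi\mid Z_e=i)\ge d_{e,i}^2/2$, in nats. The bits $\beta_e$ are independent of each other and of $Z$, and $\Pi$ takes at most $2^C$ values. Hence

$$C\ \ge\ I(\beta;\Pi\mid Z)\ \ge\ \sum_eI(\beta_e;\Pi\mid Z)\ \ge\ \frac{1-\pi}{2N}\sum_{e,i}d_{e,i}^2 .$$

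By Cauchy–Schwarz, $\sum_{e,i}d_{e,i}\le2N\sqrt{sC}$.

Each element lies in no $X_i$ with probability at least $1/4$. Thus $\sum_eP_0^e(e\in S_0)\le4\,\mathbb E|S_0|\le4r$. Combining this with (9),

$$\mathbb E|S_0\cap W|=\pi\sum_eP_*^e(e\in S_0)\le\pi\big(4r+2N\sqrt{sC}\big)\le r\big(8Mc+4MN\sqrt c\big)\le\kappa r.\qquad∎$$

### B.3 Putting Everything Together: Proof of Theorem 4.1

Fix types and bits for which $\mathcal E$ holds. This fixes the ideal run, while $O$ remains uniform in $W$. For a set $S$ with $|S|<r/\kappa$ and for $k=\lceil\kappa r\rceil$,

$$\Pr\big[|S\cap O|\ge k\big]\le\binom{|S|}{k}M^{-k}\le\Big(\frac{\mathrm e}{\kappa^2M}\Big)^k\le\mathrm e^{-\kappa r}.$$

By (8), $g_O$ and $g_0$ agree on $S_0$ and on all queries of the ideal run, except with probability at most $(\mathrm e^{cr}+1)\mathrm e^{-\kappa r}\le\kappa$. When they agree, induction over the steps shows that the real run equals the ideal one.

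Every element outside $W$ belongs to at most one $X_i$. So in that case the output has value

$$F(S_0)\le(1-h)\frac{1-1/\mathrm e}{1-\kappa}+\frac{|S_0\cap W|}{r}+\frac1N .$$

In the remaining case its value is at most 1. Lemma B.1 and $\Pr[\mathcal E]\ge1/2$ give $\mathbb E[\,|S_0\cap W|\mid\mathcal E\,]\le2\kappa r$. The average value over our distribution is therefore at most

$$(1-h)(1-1/\mathrm e)+6\kappa\ \le\ (1-1/\mathrm e)(1-r\gamma)_++\varepsilon .$$

This holds for every fixing of the coins. Hence some instance in the distribution satisfies the same bound in expectation over the coins. ∎
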